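# How Top-k Sparsification Can Freeze Federated Learning With Stochastically Rounded Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A federated device can save energy by stochastically rounding its weights and by uploading only the largest entries of its update. We ask what the second operation does to the noise created by the first. We study the scheme in which updates are measured from the unrounded global model, kept entries are sent exactly, and no error feedback is used. The sparsifier then turns unbiased rounding noise into a force that repels weights from the quantization grid. For a large model started away from the grid, and gradient steps small compared with the grid spacing, this force keeps every weight in its initial grid cell for a number of rounds exponential in the number of participating devices. The result holds for arbitrary losses, any number of local steps, and every sparsification ratio below one, with a step-size limit and an exponent that depend on the ratio. With one local step, we determine the order of the critical step size, and its exact value, one sixth of the grid spacing, in the limit of strong sparsification. We also obtain matching bounds on the strongly convex error floor over such horizons, for identical devices with exact gradients that take one local step and send at most half of their entries.

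**INDEX TERMS** Federated learning, lower bounds, quantization, sparsification, stochastic rounding.

## I. INTRODUCTION

Battery-powered devices in federated learning (FL) pay for both arithmetic and transmission. Marnissi, El Hammouti and Bergou [1] reduce the two costs together in their sparsified and quantized FL (SQFL) algorithm. A device overwrites its weights with stochastically rounded values after each local step. It then subtracts the global model and uploads a sparsified difference.

This design has a feature that deserves attention. The global model is an average, so it generally lies between grid points, whereas the local model lies on the grid. When the learning rate is small, their difference consists mostly of rounding noise. *What happens when a sparsifier selects the largest entries of that noise?* To our knowledge, this question has not been studied. We show that training can stop, even though each compression method works on its own.

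### A. TRAINING WITH ROUNDED WEIGHTS

Consider a model of dimension $d$ on a grid of spacing $\Delta$. Li et al. [2] show that stochastic gradient descent with stochastic rounding reaches an error floor of order $\Delta\sqrt d$ on convex problems with bounded gradients. A floor linear in $\Delta$ is unavoidable for this method under gradient noise [3]. For exact gradients, Kim and Park [4] give quadratics on which an error of order $d\Delta^2$ persists for a time exponential in $d$. Federated analyses appear in [5], [6], where devices retain high-precision weights for their updates. Without gradients, repeated averaging of stochastically rounded values is absorbed at a grid point [7]. None of these works involves a sparsifier.

### B. SPARSIFICATION WITHOUT ERROR FEEDBACK

With one device and exact gradients, Top-$k$ descent converges linearly on smooth strongly convex losses. It can diverge on specially chosen heterogeneous quadratics [8]. Ajalloeian and Stich [9] bound the floor caused by a general gradient bias, and prove tightness with a constructed oracle. Quantized and sparsified messages with error feedback are analyzed in [10], and the combined error of the two operations on a fixed tensor is studied in [11].

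The failure found here needs no heterogeneity, gradient noise or special choice of loss. Adding devices strengthens our lower bound on its duration.

### C. CONTRIBUTION

Let $K$ be the number of devices per round, $I$ the number of local steps, and $\gamma<1$ the fraction of entries sent. Suppose that no entry of a gradient step exceeds $v\Delta$. The following results concern SQFL with exact uplink values.

- For $I=1$, $v<1/6$ and sufficiently small $\gamma$, we prove that no weight moves by more than $\Delta$ for a time exponential in $\min(K,d)$, provided enough weights start away from the grid. The bound is explicit, and $1/6$ cannot be increased.
- For large $d$ and all $I$ and $\gamma$, put $h=\min(\gamma,1-\gamma)$. If $Iv\le ch$ and all weights start at least $\Delta/4$ from the grid, we prove freezing for a time of order $e^{ch^2K}/d$. This includes the case where each device drops a single entry. For $I=1$, the critical value of $v$ has order $1-\gamma$.
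- For $I=1$, $\gamma\le1/2$, identical $\mu$-strongly convex smooth losses, exact gradients and a small learning rate $\eta$, the worst-case floor over these horizons is $\Theta(d\Delta^2/(\mu\eta^2))$. Random sparsification has a floor of at most $d\Delta^2/(8K\eta)$.

Sections II and III specify the model and the algorithm. Section IV states the freezing theorems, and Section V derives their cost in accuracy. Section VI evaluates one bound numerically, and Section VII concludes. Proofs are in the Appendix.

*Notations:* Vectors are bold, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

## II. SYSTEM MODEL

### A. LEARNING MODEL

A server holds $\boldsymbol w_t\in\mathbb R^d$ and seeks to minimize the average $F$ of the devices' losses. In each round it selects $K$ devices by any rule based on the past. Given the past and this selection, the devices act independently. Unless stated otherwise, the losses need not be convex, smooth or similar, and stochastic gradients need not be unbiased.

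### B. QUANTIZATION

Devices store weights on the grid $\Delta\mathbb Z$. An $n$-bit format on $[-M,M]$ corresponds, after a translation, to $\Delta=2M/(2^n-1)$. We ignore overflow. Stochastic rounding is

$$Q(w)=\Delta\lfloor w/\Delta+U\rfloor, \tag{1}$$

where $U$ is uniform on $[0,1)$ and is drawn afresh for each coordinate, after the gradient has been computed.

A *cell* is the closed interval between two consecutive grid points. A coordinate is *$a$-parked* if its distance from the grid is at least $a\Delta$.

### C. SPARSIFICATION

Fix $1\le\theta\le d-1$ and put $\gamma=\theta/d$. The operator $\mathrm{Top}_\theta$ keeps $\theta$ entries of largest magnitude and sets the others to zero. Each device may break ties arbitrarily. The operator $\mathrm{Rand}_\theta$ keeps a uniformly random set of $\theta$ entries, without rescaling.

## III. THE ALGORITHM AND ITS RESTORING FORCE

**Algorithm 1** One round of SQFL with exact uplink values

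1. Each selected device $k$ sets $\boldsymbol y^k_0=\boldsymbol w_t$.
2. For $\tau=1,\dots,I$, it computes a stochastic gradient $\boldsymbol g^k_\tau$ at $\boldsymbol y^k_{\tau-1}$ and sets $\boldsymbol y^k_\tau=Q(\boldsymbol y^k_{\tau-1}-\eta_t\boldsymbol g^k_\tau)$.
3. It forms $\boldsymbol\delta^k=\boldsymbol y^k_I-\boldsymbol w_t$ and sends $\boldsymbol u^k=\mathrm{Top}_\theta(\boldsymbol\delta^k)$.
4. The server sets $\boldsymbol w_{t+1}=\boldsymbol w_t+\frac1K\sum_k\boldsymbol u^k$.

This is Algorithm 1 of [1] with common compression levels and without the second, uplink quantizer. Exact transmission is feasible because the server knows $\boldsymbol w_t$, so a kept value is determined by one grid index.

To see the mechanism, take $\Delta=1$, zero gradients, and a coordinate at position $q\in(0,1/2)$. Its update is the long jump $1-q$ with probability $q$, and the short jump $-q$ otherwise. The mean transmitted value is therefore

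$$q(1-q)\big[\Pr(\text{kept}\mid\text{long})-\Pr(\text{kept}\mid\text{short})\big]. \tag{2}$$

This vanishes for $\mathrm{Rand}_\theta$. By contrast, $\mathrm{Top}_\theta$ favors the long jump, which points toward the middle of the cell. The difficulty is that all coordinates compete for the same $\theta$ places, so a given coordinate may receive no restoring push for many rounds.

## IV. FREEZING ANALYSIS

*Assumption 1:* Every stochastic gradient used in round $t$ satisfies $\eta_t\|\boldsymbol g\|_\infty\le v\Delta$.

### A. STRONG SPARSIFICATION

When few entries are sent, long jumps occupy all the available places. This gives an explicit bound.

*Theorem 1:* Let $I=1$, let Assumption 1 hold with $v<1/6$, and choose $a$ with $v<a<\frac14-\frac v2$. Suppose that $s$ coordinates of $\boldsymbol w_0$ are $a$-parked, where $s(a-v)\ge2\theta$. Then, with probability at least

$$1-T\Big(2d\,e^{-K\,\mathrm{kl}(1-2a\,\|\,1/2+v)}+K\,e^{-s(a-v)/8}\Big), \tag{3}$$

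the following statements hold up to time $T$:

1. A coordinate that is $a$-parked at some time stays $a$-parked in the same cell.
2. $\|\boldsymbol w_t-\boldsymbol w_0\|_\infty\le\Delta$.

*Proof:* See Appendix C.1. ■

The initial condition is mild. If positions within cells are uniformly distributed, the expected fraction of $a$-parked coordinates is $1-2a$. With a decaying learning rate, the theorem can be applied from any round in which the steps have become small and enough coordinates are parked.

### B. EVERY SPARSIFICATION RATIO AND LOCAL STEPS

For larger $\gamma$, short jumps are transmitted too. For $I>1$, a device can also jump outside the cell, and the rounding of one coordinate affects the gradients of the others. Freezing survives all three effects.

*Theorem 2:* There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $1\le\theta\le d-1$, $I\ge1$ and $h=\min(\gamma,1-\gamma)$. Suppose that Assumption 1 holds with $Iv\le ch$, and that all coordinates of $\boldsymbol w_0$ are $\frac14$-parked. Then, for each integer $1\le J\le\lceil hd/3\rceil$,

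$$\Pr(\text{at least }J\text{ coordinates leave their initial cells by time }T)\le\frac{2dT}{J}\,e^{-ch^2K}. \tag{4}$$

*Proof:* See Appendix C.2. ■

Taking $J=1$ confines the whole model. Taking $J$ proportional to $d$ gives a bound that does not depend on the dimension. The constants in Theorem 2 are very conservative, so Theorem 1 is the one to use numerically.

### C. SHARPNESS

*Proposition 1:* Let $I=1$ and $\eta_t=\eta$.

(a) For each $v\in(1/6,1/2)$ and each $\theta<d$, there are a linear loss satisfying Assumption 1 and a $\frac14$-parked initial model for which a coordinate leaves its cell within a number of rounds depending only on $v$. This happens with probability tending to one as $K\to\infty$.

(b) Suppose all devices use the exact gradient of $F(\boldsymbol w)=-G\sum_jw_j$, with $\eta G\ge4(1-\gamma)\Delta$. Then, from every state, $\sum_jw_j$ increases in expectation by at least $\theta\eta G/2$ per round.

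(c) Suppose ties favor the lowest index, Assumption 1 holds with $v<a$, and all coordinates are $a$-parked. Then some coordinate lands on the grid in the next round with probability at least $(a-v)^K$.

*Proof:* See Appendix C.3. ■

Part (a) shows that the constant $1/6$ is optimal. Part (c) shows that the fully parked state has expected lifetime at most exponential in $K$.

For $I=1$ and large $d$, freezing occurs whenever $v$ is below a small absolute multiple of $1-\gamma$. For $\gamma\le1/32$, use Theorem 1 with $v=1/16$ and $a=1/8$. Otherwise use Theorem 2, where $h\ge(1-\gamma)/32$. Together with part (b), this shows that the critical value of $v$ has order $1-\gamma$.

## V. COST IN ACCURACY AND IN BITS

### A. ERROR FLOOR

We now consider a setting in which $\mathrm{Top}_\theta$ without rounding converges to the exact minimizer $\boldsymbol w^*$. Put $F^*=F(\boldsymbol w^*)$.

*Theorem 3:* Let $I=1$. Suppose all devices use exact gradients of the same convex $L$-smooth loss $F$, with learning rate $\eta\le1/L$.

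(a) If $F$ is $\mu$-strongly convex, every run of Algorithm 1 satisfies

$$F(\boldsymbol w_T)-F^*\le\Big(1-\frac{\gamma\eta\mu}2\Big)^T\big(F(\boldsymbol w_0)-F^*\big)+\frac{5d\Delta^2}{\mu\eta^2}. \tag{5}$$

(b) There are absolute constants $v_0,c_1>0$ with the following property. If $d\ge d_0$, $\gamma\le1/2$, $0<\mu\le L$ and $\eta\mu\le v_0/2$, there are a loss $F=\frac\mu2\|\boldsymbol w-\boldsymbol w^*\|^2$ and an initial model such that

$$F(\boldsymbol w)-F^*\ge\frac{v_0^2}{32}\,\frac{d\Delta^2}{\mu\eta^2} \tag{6}$$

throughout the convex hull of $\boldsymbol w_0,\dots,\boldsymbol w_T$, with probability at least $1-T(2de^{-c_1K}+Ke^{-c_1d})$. The same holds for any schedule $\eta_t\le\eta$.

(c) If $\mathrm{Rand}_\theta$ replaces $\mathrm{Top}_\theta$, then

$$\frac1T\sum_{t<T}\mathbb E\big[F(\boldsymbol w_t)-F^*\big]\le\frac{\|\boldsymbol w_0-\boldsymbol w^*\|^2}{2\gamma\eta T}+\frac{d\Delta^2}{8K\eta}. \tag{7}$$

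*Proof:* See Appendix C.4. ■

Over these horizons, choosing the largest entries makes the worst-case floor higher than choosing at random, by a factor of order at least $K/(\eta\mu)\ge KL/\mu$.

Theorem 1 of [1] asserts an $O(1/T)$ error, with a constant that does not grow with $K$ under full participation. For $\mathrm{Top}_\theta$ with exact uplink values, this is incompatible with our Theorem 2. Indeed, fix a quadratic whose minimizer lies outside the initial cells, use sufficiently small steps, take $T$ large, and then let $K$ grow. The proof in [1] discards the cross term $U_3$ in its equation (41), and that term carries the bias (2).

### B. REQUIRED PRECISION

Consider the setting of Theorem 3 with $\gamma\le1/2$, $\|\boldsymbol w_0-\boldsymbol w^*\|\le R$ and $\Delta\sqrt d\le R$. Let $n'=\log_2\frac R{\Delta\sqrt d}$ be the number of bits per weight below the scale of the initial error.

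Take $\eta=1/L$ and $\mu=v_0L\Delta\sqrt d/(2R)$ in part (b). The instance in its proof then has initial distance $R$, and (6) equals $v_0LR\Delta\sqrt d/16$. Suppose that $K\ge C\log(dT)$ and $d\ge C\log(2KT)$ for a large constant $C$. Guaranteeing accuracy $\epsilon$ within $T$ rounds with $\mathrm{Top}_\theta$ then requires

$$n'\ge\log_2(LR^2/\epsilon)-O(1).$$

By (7), $n'=\frac12\log_2(LR^2/\epsilon)$ suffices for $\mathrm{Rand}_\theta$ once $T\ge LR^2/(\gamma\epsilon)$. In this regime, $\mathrm{Top}_\theta$ needs twice as many of these bits, up to an additive constant.

A device can avoid selecting this noise by measuring its update from its own rounded copy $\boldsymbol Z$ of $\boldsymbol w_t$, defined in Lemma 1 below. The vector $\boldsymbol y_I-\boldsymbol Z$ has the same mean as $\boldsymbol\delta$ and, for $v\le1$, at most $dIv$ nonzero entries in expectation. Hence $\mathrm{Top}_\theta$ transmits it without loss with probability at least $1-Iv/\gamma$. Sending only changed rounded weights is also the principle of [12].

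## VI. NUMERICAL EVALUATION

We evaluate (3); no simulation is involved. Take $d=2\times10^6$ and $\gamma=0.02$, as in one configuration of [1], together with $I=1$, $v=0.01$ and $a=0.06$. Theorem 1 needs 80% of the coordinates to be parked, and uniform initial positions provide about 88%. Here $\mathrm{kl}(0.88\|0.51)>0.311$.

**TABLE 1.** Displacement under the two sparsifiers. The last column assumes a constant gradient at the bound of Assumption 1.

| $K$ | $T$ | $\mathrm{Top}_\theta$: probability that any weight moves more than $\Delta$ | $\mathrm{Rand}_\theta$: mean displacement of each weight |
|---|---|---|---|
| 100 | $10^5$ | below 0.013 | $20\Delta$ |
| 120 | $10^7$ | below 0.003 | $2000\Delta$ |

The experiments in [1] use $K=5$. Our bounds are vacuous at that value and do not conflict with those experiments.

## VII. CONCLUSION

When updates of rounded weights are measured from an unrounded global model, selecting their largest entries repels the model from the grid. For large models, small steps and an initial model away from the grid, this effect overrides the gradient for a time exponential in the number of participants.

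We have not treated initialization on the grid, error feedback or an additional lossy uplink quantizer. We also have no converse for $I>1$, so the factor $\gamma$ in the step-size condition of Theorem 2 may not be necessary.

## APPENDIX

### A. NOTATIONS

We rescale to $\Delta=1$, except in Appendix C.4. Statements about one round are conditional on the past and on the selected devices. We write $\boldsymbol x=\boldsymbol w_t$, $\boldsymbol x'=\boldsymbol w_{t+1}$ and $\bar{\boldsymbol x}=\mathbb E\boldsymbol x'$. For a single device we drop the index $k$ and write $\boldsymbol y=\boldsymbol y_I$. Put $q_j=\mathrm{dist}(x_j,\mathbb Z)$ and $\beta=Iv$.

We use three standard Chernoff–Hoeffding bounds [13] for a sum $X$ of independent indicators:

- (C1) If $\mathbb EX\ge\lambda$ and $0<\varepsilon<1$, then $\Pr(X\le(1-\varepsilon)\lambda)\le e^{-\varepsilon^2\lambda/2}$.
- (C2) If $\mathbb EX\le\lambda$, then $\Pr(X\ge2\lambda)\le e^{-\lambda/3}$.
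- (C3) If there are $K$ indicators, each with mean at most $p<p'$, then $\Pr(X\ge p'K)\le e^{-K\,\mathrm{kl}(p'\|p)}$.

For Lemma 3 and Theorem 2, call the case $\gamma\le2^{-8}$ *sparse* and the other case *dense*. Set

$$\rho=\begin{cases}1/4&\text{(sparse)}\\2^{-10}&\text{(dense)}\end{cases},\qquad a=\frac{\rho^2}4,\qquad b=\frac{a^2h}{100},\qquad\ell=\Big\lceil\frac{hd}3\Big\rceil.$$

Thus $\theta\le ad/4$ in the sparse case and $\theta>4\rho d$ in the dense case. Since $hd=\min(\theta,d-\theta)$ is a positive integer and $h\le1/2$,

$$\ell-1\le d/6,\qquad2\ell-1\le hd,\qquad hd-2\ell+2\ge hd/3. \tag{8}$$

Put $\xi=e^{-ad/15}+4\beta/a$. Since $h\ge1/d$, we can choose $c$ small and $d_0$ large so that, in both cases, $\beta\le ch$ and $d\ge d_0$ imply

$$\beta\le\tfrac1{25},\qquad\xi+3\beta\le b,\qquad\beta+3\beta/h\le a/2,\qquad b^2/12\ge ch^2. \tag{9}$$

### B. USEFUL LEMMAS

The first lemma separates the initial rounding from the effect of the gradients. It rests on the observation, also used in [2], that a small step rarely changes a rounded weight.

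*Lemma 1:* Let Assumption 1 hold with $v\le1$. There are a stochastic rounding $\boldsymbol Z$ of $\boldsymbol x$ with independent coordinates, and nonnegative integer random variables $\nu_j$, such that

$$|y_j-Z_j|\le\nu_j,\qquad\mathbb E\nu_j\le\beta,\qquad\mathbb Ee^{\nu_j}\le e^{2\beta}.$$

In particular, $V=\#\{j:\nu_j\ge1\}$ satisfies $\mathbb EV\le d\beta$.

*Proof:* Let $Z_j=\lfloor x_j+U_j\rfloor$, using the uniform variables of the first local step. The result of that step differs from $Z_j$ by at most one, and it differs with probability at most $v$. Each later step starts at an integer. It changes that integer by at most one, with conditional probability at most $v$. Let $\nu_j$ count how many of these $I$ events occur. Then $\mathbb E\nu_j\le Iv$ and $\mathbb Ee^{\nu_j}\le(1+(e-1)v)^I\le e^{2\beta}$. ■

*Lemma 2:* Under Assumption 1 and (9), $\Pr(|x'_j-\bar x_j|>b)\le2e^{-Kb^2/12}$ for every state and every $j$.

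*Proof:* We have $|u_j|\le1+\nu_j$, so $\mathbb Ee^{|u_j|}\le e^{1+2\beta}\le3$. For $|\lambda|\le1$, the inequality $e^{\lambda u}\le1+\lambda u+\lambda^2e^{|u|}$ gives $\mathbb Ee^{\lambda(u_j-\mathbb Eu_j)}\le e^{3\lambda^2}$. Multiply over the independent devices and apply Markov's inequality with $\lambda=\pm b/6$. ■

The next lemma describes the restoring force. If few coordinates are close to the grid, each of them is pushed back. If many are close, their total push is large.

*Lemma 3:* Let Assumption 1 and (9) hold. Let $\mathcal S$ be any set of $a$-parked coordinates whose complement has at most $\ell-1$ elements, and put $\mathcal B=\{j\in\mathcal S:q_j<2a\}$. For $j\in\mathcal S$ with cell $[z_j,z_j+1]$, define

$$\psi_j(w)=\min\{w-z_j,\ z_j+1-w,\ 4a\}.$$

There are numbers $p_j\in[0,1]$, vanishing outside $\mathcal B$, such that

$$\psi_j(\bar x_j)\ge\psi_j(x_j)+ap_j-b\qquad(j\in\mathcal S), \tag{10}$$

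and such that:

(i) if $|\mathcal B|\le\ell$, then $p_j\ge a/2$ for all $j\in\mathcal B$;

(ii) if $|\mathcal B|>\ell$, then $\sum_jp_j\ge a\ell/2$.

*Proof:* Each $\psi_j$ is concave, so it suffices to treat one device and then average over devices.

*Step 1: mean of a transmitted entry.* For $j\in\mathcal S$, translate and reflect so that $x_j=q\in[a,1/2]$. Call the entry *short* if $y_j=0$, *long* if $y_j=1$, and *outside* otherwise. An outside entry has $\nu_j\ge1$ and $|\delta_j|\le2\nu_j$.

By Lemma 1, $|\mathbb E\delta_j|\le\beta$, and the probabilities of long and short are within $\beta$ of $q$ and $1-q$. Hence

$$|\mathbb Eu_j|\le q(1-q)+3\beta, \tag{11}$$

$$\mathbb Eu_j\ge a\Pr(\text{long, kept})-\Pr(\text{short, kept})-2\beta, \tag{12}$$

$$\mathbb Eu_j\ge a\Pr(\text{short, dropped})-\Pr(\text{long, dropped})-3\beta. \tag{13}$$

For (13), subtract the dropped contribution from $\mathbb E\delta_j$.

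By (11), $1-\bar x_j\ge(1-q)^2-3\beta\ge\frac14-3\beta\ge4a$, so $\psi_j(\bar x_j)=\min(\bar x_j,4a)$. If $q\ge\rho$, then $j\notin\mathcal B$, and (11) gives $\bar x_j\ge q^2-3\beta\ge4a-b$. This proves (10) for such $j$.

*Step 2: proof of (10) for $q<\rho$.* In the sparse case, let $X$ count the $i\in\mathcal S$ with $|Z_i-x_i|\ge1/2$. By (8), its mean is at least $5ad/6$. If $X>ad/2$ and $V<ad/4$, more than $\theta$ entries of $\boldsymbol\delta$ have magnitude at least $1/2$, so a short entry $j$ is dropped. By (C1) and Markov's inequality, $\Pr(\text{short, kept})\le\xi$.

In the dense case, let $X$ count all $i$ with $|Z_i-x_i|>1-\rho$. Its mean is at most $\rho d$. If $X<2\rho d$ and $V<2\rho d$, fewer than $\theta$ entries have magnitude above $1-\rho$, so a long entry $j$ is kept. By (C2) and Markov's inequality, $\Pr(\text{long, dropped})\le e^{-\rho d/3}+\beta/(2\rho)\le\xi$.

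For $j\in\mathcal B$, define

$$p_j=\begin{cases}\Pr(\text{long, kept})&\text{(sparse)}\\\Pr(\text{short, dropped})&\text{(dense)}.\end{cases}$$

Now (9), (12) and (13) give $\bar x_j\ge q+ap_j-b$. Since $q+ap_j<3a$ on $\mathcal B$ and $p_j=0$ elsewhere, (10) follows.

*Step 3: (i) and (ii) in the dense case.* Fix $\mathcal A\subseteq\mathcal B$ with $|\mathcal A|=\min(|\mathcal B|,\ell)$. The entries of magnitude below $2a$ are the short entries of $\mathcal B$ and at most $\ell-1$ others. The device drops the $d-\theta\ge2\ell-1$ smallest entries.

Therefore it drops either all short entries of $\mathcal B$ or at least $\ell$ of them. In both cases, it drops at least as many short entries of $\mathcal B$ as there are short entries in $\mathcal A$. When $|\mathcal B|\le\ell$, it drops all of them. Each entry is short with probability at least $1/2-\beta\ge a/2$, which proves (i) and (ii).

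*Step 4: (i) and (ii) in the sparse case.* Choose $\mathcal A$ in the same way, and let $E=\{V\le hd-2\ell+1\}$. By (8) and Markov's inequality, $\Pr(E^c)\le3\beta/h$.

The entries of magnitude above $1-2a$ are the long entries of $\mathcal B$ and at most $\ell-1+V$ others. On $E$, these others number at most $\theta-\ell$. The device then keeps either all long entries of $\mathcal B$ or at least $\ell$ of them.

Thus, on $E$, it keeps at least as many long entries of $\mathcal B$ as there are long entries in $\mathcal A$, and it keeps all of them when $|\mathcal B|\le\ell$. Finally, for $j\in\mathcal B$,

$$\Pr(j\text{ is long},\,E)\ge a-\beta-3\beta/h\ge a/2.$$

This proves (i) and (ii). ■

### C. PROOFS

#### 1) PROOF OF THEOREM 1

Consider a round that begins with at least $s$ parked coordinates. We exclude two kinds of failure.

*Overshoot.* For any coordinate $j$, let $z^+$ be the smallest integer at least $x_j+1/2$, and let $z^-$ be the largest integer at most $x_j-1/2$. Since $v<1/2$, we have $z^-\le y_j\le z^+$. Moreover,

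$$\Pr(y_j=z^+\mid\boldsymbol g)=(x_j-\eta_tg_j-z^++1)_+\le\tfrac12+v.$$

Let $\phi$ be the fraction of devices with $y_j=z^+$. Since $1-2a>\frac12+v$, (C3) gives $\phi\le1-2a$ except with probability at most $e^{-K\mathrm{kl}(1-2a\|1/2+v)}$.

The value $x'_j$ is an average of $K$ terms, each equal to $y_j^k$ or to $x_j$. A term is at most $z^+-1/2$ unless $y^k_j=z^+$. Hence $x'_j\le z^+-(1-\phi)/2\le z^+-a$. By symmetry and a union bound,

$$z^-+a\le x'_j\le z^+-a\quad\text{for all }j, \tag{14}$$

except with probability at most $2de^{-K\mathrm{kl}(1-2a\|1/2+v)}$.

*Transmission of a short jump.* Given a device's gradient, its roundings are independent. Each parked coordinate has $|\delta_j|\ge1/2$ with probability at least $a-v$. By (C1), at least $s(a-v)/2\ge\theta$ entries have this property, except with probability at most $e^{-s(a-v)/8}$. So, except with probability at most $Ke^{-s(a-v)/8}$, no device sends an entry of magnitude below $1/2$.

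Suppose that neither failure occurs, and translate the cell of a parked coordinate to $[0,1]$. If $x_j\in[a,1/2)$, only upward jumps are sent, so $x_j\le x'_j\le1-a$ by (14). The case $x_j\in(1/2,1-a]$ is symmetric. If $x_j=1/2$, then (14) itself gives $x'_j\in[a,1-a]$. Parked coordinates therefore stay parked in the same cell.

An unparked coordinate is at distance less than $a$ from an integer $z$, and $z^\pm=z\pm1$. By (14), it either remains at distance less than $a$ from $z$ or becomes parked in a cell adjacent to $z$. Its total displacement never exceeds $a+(1-a)=1$. A union bound over the first round with a failure proves the theorem. ■

#### 2) PROOF OF THEOREM 2

Call a coordinate *erratic* if $|x'_j-\bar x_j|>b$ in some round $t<T$. By Lemma 2, (9) and Markov's inequality, the probability of at least $J$ erratic coordinates is at most the right side of (4).

Fix a trajectory with fewer than $J\le\ell$ erratic coordinates, and let $\mathcal S$ be the set of the others. We show that all coordinates in $\mathcal S$ stay $a$-parked in their initial cells. The argument is a volume count of the kind used for cup games and bamboo trimming [14], [15]. Lemma 3 is a deterministic statement about each conditional mean and holds for every admissible set. It therefore applies even though $\mathcal S$ depends on the trajectory.

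Define $\psi_j$ using the initial cell, and put $\psi_{t,j}=\psi_j(w_{t,j})$. Initially $\psi_{0,j}=4a$. Suppose that $t_1\le T$ is the first time at which $\psi_{t_1,i}<a$ for some $i\in\mathcal S$. Since $\psi_j$ is 1-Lipschitz, Lemma 3 gives

$$\psi_{t+1,j}\ge\psi_{t,j}+ap_{t,j}-2b\qquad(t<t_1,\ j\in\mathcal S). \tag{15}$$

Let $t_0<t_1$ be the last time with $\psi_{t_0,i}\ge2a$. By (15), $t_1-t_0>a/(2b)$. Put

$$W=\Big\lfloor\frac a{2b}\Big\rfloor=\Big\lfloor\frac{50}{ah}\Big\rfloor.$$

The rounds $t_0+1,\dots,t_0+W$ precede $t_1$, and $i\in\mathcal B_t$ in each of them. Sum (15) over these rounds. Each $\psi_{t,j}$ starts at or above $a$ and ends at or below $4a$, so

$$\sum_tp_{t,j}\le\frac{3a+2bW}a\le4\qquad(j\in\mathcal S).$$

By Lemma 3(i), applied to coordinate $i$, at most $8/a$ of these rounds have $|\mathcal B_t|\le\ell$. By Lemma 3(ii), at most $4d/(a\ell/2)\le24/(ah)$ have $|\mathcal B_t|>\ell$. Thus $W\le32/(ah)$, which contradicts the definition of $W$. ■

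#### 3) PROOF OF PROPOSITION 1

(a) Let $F(\boldsymbol w)=-(v/\eta)w_1$. Start the first coordinate at $1/2-\varepsilon$ and all others at $1/2$. In the first round, an upward jump of coordinate 1 is the unique largest entry and is kept. A downward jump is the unique smallest entry and is dropped. As $K\to\infty$, the new coordinate converges in probability to

$$\tfrac12-\varepsilon+\big(\tfrac12+\varepsilon\big)\big(\tfrac12-\varepsilon+v\big).$$

As $\varepsilon\to0$, this tends to $\frac34+\frac v2=1-v+2\omega$, where $\omega=(6v-1)/8>0$. Fix $\varepsilon\le1/4$ small enough that the value exceeds $1-v+\omega$.

While $x_1\in[1-v+\omega,1]$, we have $y_1\in\{1,2\}$, so $\delta_1\ge0$. With probability at least $\omega$, $y_1=2$. In that event $\delta_1\ge1$ exceeds every other magnitude and is kept. So each such round increases $x_1$ by at least $\omega/2$, with probability tending to one uniformly in the state. The coordinate passes 1 within $\lceil2/\omega\rceil$ further rounds.

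(b) Every entry of $\boldsymbol\delta$ has mean $\eta G$ and lies within 1 of $\eta G$. If $\gamma\le1/2$, then $\eta G\ge2$, so each kept entry is at least $\eta G/2$. If $\gamma>1/2$, the expected sum of kept entries is at least

$$d\eta G-(d-\theta)(\eta G+1)=\theta\eta G-(d-\theta)\ge\theta\eta G/2,$$

because $d-\theta\le d\eta G/4\le\theta\eta G/2$.

(c) Among the coordinates nearest to the grid, take the one with the lowest index. All roundings stay in their cells, so its long jump is always kept. Each device makes this jump independently, with probability at least $a-v$. If all of them do, the coordinate lands on the grid. ■

#### 4) PROOF OF THEOREM 3

Put $\boldsymbol r=-\eta\nabla F(\boldsymbol x)$ and $\boldsymbol\delta=\boldsymbol r+\boldsymbol e$. The rounding error satisfies $|e_j|\le\Delta$, $\mathbb Ee_j=0$ and $\mathbb Ee_j^2\le\Delta^2/4$.

(a) We use a descent argument for biased updates, in the manner of [9]. Let $\mathcal K$ be the set of entries that a device keeps. Smoothness and $\eta\le1/L$ give

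$$F(\boldsymbol x+\boldsymbol u)-F(\boldsymbol x)\le\frac{\|\boldsymbol u\|^2-2\langle\boldsymbol r,\boldsymbol u\rangle}{2\eta}=\frac{\|\boldsymbol e_{\mathcal K}\|^2-\|\boldsymbol r_{\mathcal K}\|^2}{2\eta}.$$

We have $\|\boldsymbol e_{\mathcal K}\|^2\le\gamma d\Delta^2$ and $\|\boldsymbol\delta_{\mathcal K}\|\ge\sqrt\gamma\|\boldsymbol\delta\|$. Hence $\|\boldsymbol r_{\mathcal K}\|\ge\sqrt\gamma(\|\boldsymbol r\|-2\Delta\sqrt d)$, which implies $\|\boldsymbol r_{\mathcal K}\|^2\ge\gamma(\|\boldsymbol r\|^2/2-4d\Delta^2)$. Averaging over devices and using convexity,

$$F(\boldsymbol x')\le F(\boldsymbol x)-\frac{\gamma\eta}4\|\nabla F(\boldsymbol x)\|^2+\frac{5\gamma d\Delta^2}{2\eta}.$$

Apply $\|\nabla F\|^2\ge2\mu(F-F^*)$ and iterate to obtain (5).

(b) Let $v_0=\min(1/16,c/32)$ and $\Lambda=v_0\Delta/(2\eta\mu)$, so that $\Lambda\ge\Delta$. Start every coordinate at the middle of its cell, and put $\boldsymbol w^*=\boldsymbol w_0+\Lambda\boldsymbol 1$. On the cube formed by the initial cells,

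$$\eta\|\nabla F\|_\infty\le2\eta\mu\Lambda=v_0\Delta,\qquad F-F^*\ge\frac{\mu d\Lambda^2}8=\frac{v_0^2d\Delta^2}{32\mu\eta^2}.$$

Clip the gradient entries to $[-v_0\Delta/\eta,\,v_0\Delta/\eta]$. This enforces Assumption 1 for every schedule $\eta_t\le\eta$, and it does not change the run up to its first exit from the cube.

If $\gamma\le1/32$, apply Theorem 1 with $v=1/16$, $a=1/8$ and $s=d$. Otherwise $h\ge1/32$, and we apply Theorem 2 with $J=1$. In both cases the run stays in the cube with the stated probability, for a suitable absolute $c_1$. The cube is convex, so (6) follows.

(c) For $\mathrm{Rand}_\theta$, we have $\mathbb E\boldsymbol u=\gamma\boldsymbol r$ and $\mathbb E\|\boldsymbol u\|^2\le\gamma(\|\boldsymbol r\|^2+d\Delta^2/4)$. Independence of the devices gives

$$\mathbb E\|\boldsymbol x'-\boldsymbol x\|^2\le\gamma\|\boldsymbol r\|^2+\frac{\gamma d\Delta^2}{4K}.$$

A convex $L$-smooth function satisfies $\langle\nabla F(\boldsymbol x),\boldsymbol x-\boldsymbol w^*\rangle\ge F(\boldsymbol x)-F^*+\|\nabla F(\boldsymbol x)\|^2/(2L)$. Since $\eta\le1/L$,

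$$\mathbb E\|\boldsymbol x'-\boldsymbol w^*\|^2\le\|\boldsymbol x-\boldsymbol w^*\|^2-2\gamma\eta\big(F(\boldsymbol x)-F^*\big)+\frac{\gamma d\Delta^2}{4K}.$$

Summing over rounds gives (7). ■
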